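# Two-stage sampling halves the critical dimension at a Darcy minimum

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate a smooth linear conductivity functional in the nonlinear Darcy problem from $N$ noisy values of one potential, at points that may be chosen sequentially. On Sobolev classes of sufficiently large smoothness $s$, a single two-stage procedure attains the optimal local rate at every conductivity. It also attains the optimal variance whenever that rate is parametric. For a positive source in dimension three, all smooth compactly supported functionals have the parametric rate exactly when the potential has one critical point and its Hessian eigenvalues satisfy the strict triangle inequality. In dimension two some functional always fails to have that rate.

Near a smooth reference with a single nondegenerate critical point, and for a weight nonzero there, we obtain the sharp sequential rates except in the isotropic planar case. The critical value of the effective dimension $T$ falls from four to two, whereas every nonadaptive design has risk at least of order $N^{-(2s+T)/(4s+8)}$. For radial conductivities at a power-law minimum of even order $p\ge4$, the critical dimension falls from $2p$ to $p$ and the critical logarithm disappears.

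## 1 Experiment and results

The placement of the measurements can decide whether an average of the conductivity has a parametric estimator. Uniform sampling requires a square integrable adjoint representer. In dimensions two and three the singularity at the minimum of the potential usually rules this out. With freely placed measurements the representer needs only finite total mass. Its singularity moves with the unknown conductivity, so it has to be located from the data. We show that one preliminary sample suffices and in general cannot be omitted. We also determine exactly when the mass is finite for all smooth functionals in these two dimensions.

Our starting points are the critical dimension $2p$ found by Schubr [13] at a power-law minimum and the critical effective dimension four found by Liu, Chang and Hu [10] at a nondegenerate one. Both concern white noise, the continuous counterpart of uniform sampling.

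Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected smooth domain. Write $L_f=\operatorname{div}(f\nabla\,\cdot\,)$, let $L_f^{-1}$ be its Dirichlet inverse, and put $u_f=L_f^{-1}g$. We consider two kinds of known source.

**(P)** The source is smooth and strictly positive on $\overline\Omega$. In this case set $p=2$.

**(D)** The domain is the unit ball and $g=(d+p-2)|x|^{p-2}$ for an even integer $p\ge4$.

Throughout, $s$ is an integer with $s\ge 2d+3p+4$, and
$$\mathcal F=\{f\in H^s(\Omega):\ \|f\|_{H^s}<R,\ \min f>1/R\},$$
where $R$ is any constant large enough that $1\in\mathcal F$. The target is $\Phi(f)=\int f\psi$ for a nonzero $\psi\in C_c^\infty(\Omega)$. We observe
$$Y_i=u_f(x_i)+\xi_i,\qquad 1\le i\le N,$$
with independent standard normal errors.

A *sequential* design chooses $x_i\in\overline\Omega$ as a measurable function of the earlier observations and an independent random seed. A *nonadaptive* design uses the seed alone. Either may depend on $N$, $\psi$ and the parameter class. For $\mathcal G\subset\mathcal F$, let $\mathcal R_N^{\rm seq}(\mathcal G)$ and $\mathcal R_N^{\rm non}(\mathcal G)$ be the minimax root mean square errors, with the infimum over estimators and designs of the indicated kind.

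The derivative of the forward map is $A_fh=-L_f^{-1}\operatorname{div}(h\nabla u_f)$. Define
$$\omega_f(\varepsilon)=\sup\Big\{\int h\psi:\ \|h\|_{H^s}\le2R,\ \|A_fh\|_\infty\le\varepsilon\Big\},\qquad \sigma_f=\sup_{0\ne h\in H^s}\frac{\int h\psi}{\|A_fh\|_\infty}.$$
The modulus $\omega_f$ is concave, and $\omega_f(\varepsilon)/\varepsilon$ increases to $\sigma_f\in(0,\infty]$ as $\varepsilon\downarrow0$.

**Theorem 1.** *Assume (P) or (D). There are a two-stage design and an estimator $\widehat\Phi$ for which (a) and (b) hold. They are optimal in the sense of (c).*

*(a) Uniformly over $f\in\mathcal F$,*
$$\big(\mathbb E_f|\widehat\Phi-\Phi(f)|^2\big)^{1/2}\le(1+o(1))\,\omega_f(N^{-1/2}).$$
*For each $\alpha\in(0,1)$ there is a confidence interval with coverage at least $1-\alpha-o(1)$ and expected length $O(\omega_f(N^{-1/2}))$, again uniformly over $\mathcal F$.*

*(b) If $\sigma_f<\infty$, then $\sqrt N(\widehat\Phi-\Phi(f))$ converges in law to $\mathcal N(0,\sigma_f^2)$ under $f$.*

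*(c) Let $\mathcal U\subset\mathcal F$ be any $H^s$ neighborhood of $f$. There are $c>0$ and $f_N\in\mathcal U$ such that*
$$\mathcal R_N^{\rm seq}(\{f,f_N\})\ge c\,\omega_f(N^{-1/2}).$$
*Moreover $\liminf_N\sqrt N\,\mathcal R_N^{\rm seq}(\mathcal U)\ge\sigma_f$, also when $\sigma_f=\infty$.*

The next theorem decides when $\sigma_f$ is finite. It allows saddles, degenerate critical points and nonisolated critical sets.

**Theorem 2.** *Assume (P), let $f\in\mathcal F$, and consider the condition*
$$\Delta u_f>2\lambda_{\max}(D^2u_f)\quad\text{at every critical point of }u_f.\tag{1}$$

*(a) If (1) holds, then $\mathcal R_N^{\rm seq}(\mathcal U)\asymp N^{-1/2}$ on an $H^s$ neighborhood $\mathcal U$ of $f$, for every $\psi$. In this case $\sigma_f=\|L_fw\|_{L^1}<\infty$, where $w$ is the characteristic solution of $\nabla u_f\cdot\nabla w=\psi$ with zero boundary values.*

*(b) If $d\le3$ and (1) fails, then $\sigma_f=\infty$ for some $\psi\in C_c^\infty(\Omega)$.*

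Condition (1) never holds in the plane. In dimension three it says that there is exactly one critical point and that its three Hessian eigenvalues are the sides of a nondegenerate triangle. For $f=g=1$ on an ellipsoid with semiaxes $a_1\ge a_2\ge a_3$, it reads $a_3^{-2}<a_1^{-2}+a_2^{-2}$. On the unit ball with radial $\psi$, the representer is $3r^{-2}(r\psi)'$ and
$$\sigma_1=12\pi\int_0^1|(r\psi)'|\,dr.$$

When $u_f$ has a single critical point $x_*$ and it is nondegenerate, the effective dimension of [10] is
$$T(f)=\frac{\Delta u_f(x_*)}{\lambda_{\max}(D^2u_f(x_*))}\in(1,d].$$

**Theorem 3.** *Assume (P). Let $f_0\in\mathcal F$ be smooth, and suppose that $u_{f_0}$ has a single critical point $x_*$, which is nondegenerate. Suppose that $\psi(x_*)\ne0$. Put $T=T(f_0)$ and exclude the case $d=T=2$. For small fixed $\eta>0$ let*
$$\mathcal G=\{f:\ \|f-f_0\|_{H^s}\le\eta,\ T(f)\ge T\}.$$
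*Then*
$$\mathcal R_N^{\rm seq}(\mathcal G)\asymp\begin{cases}N^{-(2s+T)/(4s+8-2T)},&T<2,\\ N^{-1/2}\log N,&T=2,\\ N^{-1/2},&T>2,\end{cases}\qquad\quad \mathcal R_N^{\rm non}(\mathcal G)\gtrsim N^{-(2s+T)/(4s+8)}.$$
*For $T>2$ the constraint $T(f)\ge T$ may be dropped.*

Two stages therefore beat every nonadaptive design by a power of $N$ whenever $T<4$.

**Theorem 4.** *Assume (D) and $\psi(0)\ne0$. The sequential minimax risk over the radial members of $\mathcal F$ is of order $N^{-(2s+d)/(4s+4p-2d)}$ if $d<p$, and of order $N^{-1/2}$ if $d\ge p$.*

Nickl and Paternain [11] showed that the Fisher information for smooth Darcy functionals can vanish under uniform sampling. Liu, Chang and Hu [10] proved that, on the ball with constant source and $d\le4$, no nonzero functional has a uniformly parametric estimator near $f=1$ in white noise. Theorems 1 and 2 remove this obstruction for $d=3$, using the same source and the same number of measurements. The nonadaptive bound in Theorem 3 extends the lower rate of [10] to all nonadaptive designs. Theorem 4 should be compared with the rates $N^{-(2s+d)/(4s+4p)}$ for $d<2p$ and $\sqrt{\log N/N}$ for $d=2p$ in [13].

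The minimal-mass formula for an optimal variance goes back to Elfving [6] in finite-dimensional linear models, and locally optimal design to Chernoff [4]. The use of a modulus and of bias-aware intervals follows Donoho [5], and the local two-point benchmark follows Cai and Low [3]. Sensor placement for PDE inverse problems has a large computational literature; see [1] and, for sequential designs, [14]. From [10] we take the one-step form of the estimator and the device of prescribing an alternative potential and solving for its conductivity. Disjoint shells produce the critical logarithms in both [10] and [13]. We do not optimize the smoothness threshold or study computational cost.

## 2 A two-stage estimator with the optimal variance

We first record the transport energy inequality; see [12, 2] for related stability estimates. Put $k=h/f$, so that $\operatorname{div}(h\nabla u_f)=f\nabla u_f\cdot\nabla k+gk$. If $D\subset\Omega$ is a $C^1$ domain with $\partial_nu_f\ge0$ on its boundary, integration by parts gives
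$$\int_Dk\operatorname{div}(h\nabla u_f)=\frac12\int_Dgk^2+\frac12\int_{\partial D}k^2f\,\partial_nu_f\ge\frac12\int_Dgk^2.\tag{2}$$
The maximum principle allows $D=\Omega$.

**Lemma 1.** *Uniformly over $f,q\in\mathcal F$ and $\|h\|_{H^s}\le2R$,*
$$\|h\|_{C^1}\le C\|A_fh\|_2^{2/3},\qquad \|f-q\|_{C^1}\le C\|u_f-u_q\|_2^{2/3},\tag{3}$$
$$\|u_f-u_q\|_\infty\le C\|f-q\|_{C^1},\qquad\|u_f-u_q-A_q(f-q)\|_\infty\le C\|f-q\|_{C^1}^2,\tag{4}$$
$$\|A_fh-A_qh\|_\infty\le C\|f-q\|_{C^1}\|h\|_{C^1}.\tag{5}$$

*Proof.* Let $v=-L_q^{-1}\operatorname{div}(h\nabla u_f)$. This equals $A_fh$ when $q=f$, and $u_q-u_f$ when $h=q-f$. Elliptic regularity and the algebra property bound $u_f$ and $v$ uniformly in $H^{s+1}$. By (2),
$$\int gh^2\le C\|h\|_2\|v\|_{H^2}.$$
Under (P) this gives $\|h\|_2\le C\|v\|_{H^2}$.

Under (D) we argue as in [13, §4]. For $a\le1/2$, the function $h$ is within $Ca^s$ in $L^2(B_{2a})$ of a polynomial of degree less than $s$. The norm of that polynomial on $B_a$ is controlled by its norm on $B_{2a}\setminus B_a$. Hence
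$$\|h\|_2^2\le Ca^{2s}+Ca^{2-p}\int gh^2.$$
Optimizing $a$ gives $\|h\|_2\le C\|v\|_{H^2}^{s/(s+p-2)}$, which thus holds in both cases.

Interpolation gives $\|v\|_{H^2}\le C\|v\|_2^{(s-1)/(s+1)}$ and $\|h\|_{C^1}\le C\|h\|_2^{1-(d+3)/(2s)}$. The product of the three exponents is at least $1-(2p+d+3)/(2s)\ge2/3$. This proves (3).

For the other bounds put $v=u_f-u_q$. Then
$$L_qv=-\operatorname{div}((f-q)\nabla u_f),\qquad L_q(v-A_q(f-q))=-\operatorname{div}((f-q)\nabla v),$$
$$L_f(A_fh-A_qh)=-\operatorname{div}\big(h\nabla v+(f-q)\nabla A_qh\big).$$
Apply the Schauder estimate $\|L_f^{-1}\operatorname{div}F\|_{C^{1,1/2}}\le C\|F\|_{C^{0,1/2}}$ of [7, §8.11], which is uniform over $\mathcal F$. □

We now prove Theorem 1. From here on $\varepsilon=N^{-1/2}$.

**First stage.** Draw $n=\lfloor N/\log N\rfloor$ independent uniform points, and put $\delta=N^{-2/5}$. By the entropy bound for an $H^{s+1}$ ball, there is a finite set $Q\subset\mathcal F$ whose potentials form a $\delta$-net of $\{u_f:f\in\mathcal F\}$ in $L^2$, with $\log|Q|\le C\delta^{-d/(s+1)}$. Let $q$ be a least squares fit in $Q$. Since $Q$ is finite, all later choices depending on $q$ are measurable.

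Fix $q_0\in Q$ with $\|u_{q_0}-u_f\|_2\le\delta$. Suppose that $q'\in Q$ has $\rho=\|u_{q'}-u_{q_0}\|_2\ge4\delta$. The variables
$$(Y_i-u_{q'}(x_i))^2-(Y_i-u_{q_0}(x_i))^2$$
have mean at least $\rho^2/(2|\Omega|)$ and absolute value at most $C|(u_{q'}-u_{q_0})(x_i)|(1+|\xi_i|)$. By Bernstein's inequality their sum is nonpositive with probability at most $e^{-cn\rho^2}$.

Since $s+1>2d$, we have $\log|Q|=o(n\delta^2)$. Thus $\|u_q-u_f\|_2\le5\delta$ outside an event of probability $O(N^{-3})$. On this good event, (3) gives
$$\|f-q\|_{C^1}\le CN^{-4/15}.\tag{6}$$
Any $h$ admissible in the definition of $\omega_q(\varepsilon)$ has $\|h\|_{C^1}\le CN^{-1/3}$. By (5) and (6), it satisfies $\|A_fh\|_\infty\le\varepsilon+CN^{-3/5}$. Concavity then gives, uniformly on the good event,
$$\omega_q(\varepsilon)\le(1+o(1))\,\omega_f(\varepsilon).\tag{7}$$

**Second stage.** Give $H^s\times C(\overline\Omega)$ the norm $\max(\|h\|_{H^s}/(2R),\|v\|_\infty/\varepsilon)$. The functional $(h,A_qh)\mapsto\int h\psi$ on the graph of $A_q$ has norm $\omega_q(\varepsilon)$. By the Hahn–Banach theorem there are a signed measure $\nu$ and a number $B\ge0$ such that
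$$\Big|\int h\psi-\int A_qh\,d\nu\Big|\le\frac{B}{2R}\|h\|_{H^s},\qquad B+\varepsilon\|\nu\|=\omega_q(\varepsilon).\tag{8}$$
Here $\|\nu\|$ is the total variation.

Draw the remaining $m=N-n$ points independently from $|\nu|/\|\nu\|$. With the sign function $\varsigma=d\nu/d|\nu|$, set
$$\widehat\Phi=\Phi(q)+\frac{\|\nu\|}{m}\sum_{i>n}\varsigma(x_i)\big(Y_i-u_q(x_i)\big).$$
If $\nu=0$, sample anywhere and use $\Phi(q)$.

Put $h=f-q$ and $v=u_f-u_q$. Conditionally on the first stage,
$$\widehat\Phi-\Phi(f)=\Big(\int A_qh\,d\nu-\int h\psi\Big)+\frac{\|\nu\|}{\sqrt m}Z+\mathcal E,\tag{9}$$
where $Z$ is standard normal and
$$\mathcal E=\int(v-A_qh)\,d\nu+\Big(\frac{\|\nu\|}m\sum_{i>n}\varsigma(x_i)v(x_i)-\int v\,d\nu\Big).$$
The first term of (9) is at most $B$ in absolute value. On the good event, (4) and (6) bound the conditional root mean square of $\mathcal E$ by $C\|\nu\|N^{-8/15}=o(\varepsilon)\|\nu\|$. So (7) and (8) give the required risk bound on that event.

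On the other event $\|\nu\|\le C\sqrt N$, and the contribution to the mean square error is $O(N^{-2})$. This is negligible, because testing with a multiple of $\psi$ gives $\omega_f(\varepsilon)\ge c\varepsilon$ uniformly. The same decomposition proves the assertions about coverage and length for
$$\widehat\Phi\pm\big(B+z_{1-\alpha/2}\|\nu\|/\sqrt m\big),$$
where $z_{1-\alpha/2}$ is the normal quantile. This proves (a).

If $\sigma_f<\infty$, then $B+\varepsilon\|\nu\|\le(1+o(1))\varepsilon\sigma_f$ on the good event. In particular $B\to0$. Apply (8) to a fixed $h$ and use (5) and (6). Taking the supremum over $h$ afterwards gives $\liminf\|\nu\|\ge\sigma_f$. Hence $\|\nu\|\to\sigma_f$ and $B=o(\varepsilon)$ on the good event. Now (b) follows from (9).

**Optimality.** For any sequential design the chain rule gives
$$\operatorname{KL}(P_f,P_{f'})=\frac12\sum_{i=1}^N\mathbb E_f\,(u_f-u_{f'})(x_i)^2\le\frac N2\|u_f-u_{f'}\|_\infty^2.\tag{10}$$
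When this is bounded, Le Cam's two-point inequality bounds the risk below by a constant multiple of $|\Phi(f)-\Phi(f')|$.

Take an admissible $h$ with $\int h\psi\ge\omega_f(\varepsilon)/2$. Put $f_N=f+\gamma h$, with a fixed $\gamma>0$ small enough that $f_N\in\mathcal U$. By (3) and (4), $\|u_{f_N}-u_f\|_\infty\le C\varepsilon$. This proves the first part of (c).

For the second, fix $h$ and consider $f+th$ for $|t|\le t_0$. The score is a sum of martingale differences, so the Fisher information is at most $N\|A_{f+th}h\|_\infty^2$ for every design. The van Trees inequality [8] gives, for small $t_0$,
$$\mathcal R_N^{\rm seq}(\mathcal U)^2\ge\frac{(\int h\psi)^2}{N\sup_{|t|\le t_0}\|A_{f+th}h\|_\infty^2+Ct_0^{-2}}.$$
Multiply by $N$, let $N\to\infty$, let $t_0\downarrow0$, and optimize over $h$. This finishes the proof of Theorem 1.

## 3 Representers of finite mass

We assume (P) in Sections 3–6. Write $u=u_f$ and
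$$X=\frac{f\nabla u}{g},\qquad d\mu=g\,dx,\qquad \beta=\frac{f\psi}{g}.$$
Let $\varphi_t$ be the flow of $X$. Hopf's lemma shows that $X$ points strictly outward on $\partial\Omega$, so the backward flow is defined for all time. Let $\tau(x)\in[0,\infty]$ be the forward exit time, and put $\Omega_t=\varphi_{-t}(\Omega)=\{\tau>t\}$. The Darcy equation says that $\operatorname{div}(gX)=g$. Therefore
$$\mu(\varphi_{-t}E)=e^{-t}\mu(E).\tag{11}$$
In particular $\Lambda=\{\tau=\infty\}$ is a compact null set. At a critical point, $g=f\Delta u$ and $DX=D^2u/\Delta u$.

Let $\beta_t$ equal $\beta\circ\varphi_t$ on $\Omega_t$ and zero elsewhere. Put
$$w_t=-\int_0^t\beta_{t'}\,dt',\qquad w=-\int_0^\infty\beta_{t'}\,dt'\quad\text{off }\Lambda.$$
Then $w_t$ has compact support in $\Omega$, agrees with $w$ outside $\Omega_t$, and satisfies $X\cdot\nabla w_t=\beta-\beta_t$. The function $w$ is the characteristic solution in Theorem 2. For $h\in H^s$,
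$$\int h\psi-\int\frac hf\,\beta_t\,d\mu=\int h\nabla u\cdot\nabla w_t=\int (A_fh)\,L_fw_t.\tag{12}$$
The second integral on the left tends to zero as $t\to\infty$, by (11).

**Lemma 2.** *Suppose that $|D\varphi_t|\le Ce^{\lambda t}$ on $\Omega_t$ for all $t\ge0$, where $\lambda>0$. If $X$ and $\beta$ are bounded in $C^j$, then $|D^j\beta_t|\le Ce^{j\lambda t}$. In particular,*
$$\|w_t\|_{W^{2,1}}\le C\int_0^te^{(2\lambda-1)t'}\,dt'.\tag{13}$$

*Proof.* For $j\ge2$, the tensor $D^j\varphi_t$ solves the variational equation with zero initial value. Its forcing consists of derivatives of $X$ applied to lower derivatives of $\varphi_t$ whose orders sum to $j$. Induction and Duhamel's formula bound it by $C\int_0^te^{\lambda(t-t')}e^{j\lambda t'}dt'\le Ce^{j\lambda t}$. The chain rule gives the bound for $\beta_t$, and (11) gives (13). □

The Hahn–Banach theorem on the range of $A_f$ gives Elfving's formula
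$$\sigma_f=\min\Big\{\|\nu\|:\ \int A_fh\,d\nu=\int h\psi\ \text{ for all }h\in H^s\Big\},\tag{14}$$
with $\min\emptyset=\infty$. We may take $\nu$ on the open set $\Omega$, since $A_fh$ vanishes on the boundary.

**Lemma 3.** *If a finite measure $\nu$ on $\Omega$ is admissible in (14), then $w\in W_0^{1,1}(\Omega)$ and*
$$\int f\nabla w\cdot\nabla V=-\int V\,d\nu\qquad(V\in C_c^1(\Omega)).\tag{15}$$
*If in addition $w$ is bounded, then $w\in H_0^1(\Omega)$.*

*Proof.* We use Stampacchia's duality method [15]. Choose $\nu_j\in C_c^\infty(\Omega)$ with $\|\nu_j\|_1\le\|\nu\|$, converging to $\nu$ against continuous functions that vanish on $\partial\Omega$. Put $z_j=L_f^{-1}\nu_j$.

The estimate $\|L_f^{-1}\operatorname{div}F\|_\infty\le C\|F\|_{d+1}$ of [7, Theorem 8.16] shows by duality that $z_j$ is bounded in $W_0^{1,1+1/d}$. A subsequence converges weakly and almost everywhere to some $z$. This limit satisfies (15) in place of $w$, and
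$$\int h\nabla u\cdot\nabla z=\lim_j\int(A_fh)\nu_j=\int h\psi\qquad(h\in H^s).$$
Thus $X\cdot\nabla z=\beta$ almost everywhere. The map $(y,t)\mapsto\varphi_{-t}(y)$ is a diffeomorphism from $\partial\Omega\times[0,\infty)$ onto $\overline\Omega\setminus\Lambda$. Since $z$ has zero trace, integration along almost every orbit gives $z=w$ almost everywhere.

Testing the equation for $z_j$ with its truncation at levels $\pm k$ gives
$$\int_{\{|z_j|<k\}}f|\nabla z_j|^2\le k\|\nu\|.$$
For $k>\|w\|_\infty$ these truncations converge to $w$ and are bounded in $H_0^1$. □

We can now prove Theorem 2(a). By (1) and compactness, there is $\lambda\in(0,1/2)$ such that the symmetric part of $DX$ is less than $\lambda I$ on a closed neighborhood $U$ of the critical set. Outside $U$ we have $X\cdot\nabla u\ge c>0$. Both facts persist uniformly under small $H^s$ changes of $f$.

The potential is bounded and nondecreasing along orbits, so every orbit spends a bounded total time outside $U$. Gronwall's inequality gives $|D\varphi_t|\le Ce^{\lambda t}$. By Lemma 2 and (11), $w_t\to w$ in $W^{2,1}$, with a locally uniform bound.

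Letting $t\to\infty$ in (12) shows that $L_fw\,dx$ is admissible in (14). Lemma 3 shows that it is the only admissible measure. Thus $\sigma_f=\|L_fw\|_1$, and this number is bounded on a neighborhood of $f$. Theorem 1 gives the stated rate.

## 4 The upper bound at a nondegenerate minimum

Suppose that $f_0\in\mathcal F$ and that its potential has a single critical point, which is nondegenerate. That point is the minimum. The same is true for all $f$ in a small $H^s$ neighborhood of $f_0$, and the constants below are uniform on this neighborhood.

Let $x_*$ be the minimum of $u_f$. Let $0<\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $DX(x_*)$, with orthonormal eigenvectors $e_1,\dots,e_d$. They sum to one, and $\lambda_d=1/T(f)$.

**Lemma 4.** *The following hold for $t\ge0$.*

*(a) We have $|D\varphi_t|\le Ce^{\lambda_dt}$ on $\Omega_t$, and $\Omega_t\subset B(x_*,Ce^{-\lambda_1t})$.*

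*(b) Each line parallel to $e_d$ meets $\Omega_t$ in a set of diameter at most $Ce^{-\lambda_dt}$.*

*(c) Every neighborhood of $x_*$ contains a nonempty open set $G$ on which $|\varphi_{-t}(y)-x_*|\ge c_Ge^{-\lambda_1t}$, with $c_G>0$ independent of $t$.*

*Proof.* The backward flow contracts a small ball about $x_*$, and all backward orbits enter this ball in bounded time. Hence $|\varphi_{-t}(y)-x_*|\le Ce^{-ct}$. It follows that $|DX-DX(x_*)|$ has bounded integral along every orbit. Gronwall's inequality, applied forward to $D\varphi_t$ and backward to $\varphi_{-t}(y)-x_*$, gives (a).

Suppose that $Z'=(M+E(t))Z$, where $M$ is symmetric and nonpositive and $\int|E|\le1/10$. Duhamel's formula gives
$$|Z(t)-e^{tM}Z(0)|\le(e^{1/10}-1)|Z(0)|\le|Z(0)|/8.\tag{16}$$

For (b), take $x,x'\in\Omega_t$ with $x-x'$ parallel to $e_d$. Put
$$Z(t')=e^{-\lambda_dt'}(\varphi_{t'}x-\varphi_{t'}x'),\qquad M=DX(x_*)-\lambda_dI.$$
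Here $|E(t')|\le Ce^{-c(t-t')}$, so (16) applies on $[0,t-t_0]$ for a large fixed $t_0$. Since $MZ(0)=0$, we obtain $|x-x'|\le2e^{-\lambda_d(t-t_0)}\operatorname{diam}\Omega$. For $t\le t_0$ there is nothing to prove.

For (c), use $Z(t)=e^{\lambda_1t}(\varphi_{-t}(y)-x_*)$ and $M=\lambda_1I-DX(x_*)$. If $y$ is close to $x_*$, then (16) gives
$$|Z(t)|\ge|(y-x_*)\cdot e_1|-|y-x_*|/8.$$
Take for $G$ a small ball about $x_*+\kappa e_1$, with $\kappa>0$ small. □

To control the bias in (12) we need a higher-order form of Friedrichs' commutator lemma. Fix $K\in C_c^\infty(B_1)$ with integral one and vanishing moments of orders $1,\dots,s$. Put $K_r=r^{-d}K(\cdot/r)$.

**Lemma 5.** *For $a\in H^s(\mathbb R^d)$, $b\in H^{s-1}(\mathbb R^d)$ and $0<r\le1$,*
$$\|K_r*(ab)-a\,(K_r*b)\|_2\le Cr^s\|a\|_{H^s}\|b\|_{H^{s-1}}.$$

*Proof.* By density we may assume that both functions are smooth. The commutator at $x$ is $\int K(y)G_x(x-ry)\,dy$, where $G_x(z)=(a(z)-a(x))b(z)$. Expand $G_x$ at $x$ to degree $s-2$. The polynomial contributes nothing, because $G_x(x)=0$ and the moments vanish. The remainder is $r^{s-1}$ times a linear combination, over $|\alpha|=s-1$, of
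$$\int_0^1(1-\theta)^{s-2}\int y^\alpha K(y)\,(\partial^\alpha G_x)(x-\theta ry)\,dy\,d\theta.$$

Write
$$\partial^\alpha G_x(z)=(a(z)-a(x))\partial^\alpha b(z)+Q_\alpha(z),\qquad Q_\alpha=\partial^\alpha(ab)-a\partial^\alpha b.$$
The first term gains a factor $r$ because $a$ is Lipschitz.

In the second, the moment condition lets us subtract $Q_\alpha(x)$, which bounds its contribution by $Cr\|\nabla Q_\alpha\|_2$. Finally, $\nabla Q_\alpha$ is a sum of products of derivatives of $\nabla a$ and $b$ of total order $s-1$. The Sobolev product inequality bounds it in $L^2$ by $C\|a\|_{H^s}\|b\|_{H^{s-1}}$. □

We prove the upper bounds of Theorem 3. For $T>2$ they follow from Theorem 2(a), on a full neighborhood. Suppose that $T\le2$ and $f\in\mathcal G$. Define $r$ and $t$ by
$$r^{s+2-T/2}=\varepsilon,\qquad e^{-t}=r^T.$$
Let $\|h\|_{H^s}\le2R$ and $\|A_fh\|_\infty\le\varepsilon$. Extend $h$ and $u$ boundedly to $\mathbb R^d$ and put $h_r=K_r*h$. Then $\|h-h_r\|_2\le Cr^s$. By (3), $\|h\|_\infty\le C\varepsilon^{2/3}\le Cr$.

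Apply Lemma 5 to the pairs $(\partial_iu,\partial_ih)$ and $(h,\Delta u)$. Since also
$$\|h\,(K_r*\Delta u)-h_r\Delta u\|_2\le C\big(\|h\|_\infty r^{s-1}+r^s\big),$$
we obtain
$$\|\operatorname{div}(h_r\nabla u)-K_r*\operatorname{div}(h\nabla u)\|_2\le Cr^s.$$

For large $N$ the set $\Omega_t$ is at distance greater than $r$ from $\partial\Omega$. On it, $K_r*\operatorname{div}(h\nabla u)=-K_r*L_fA_fh$. Moving $L_f$ onto the kernel bounds this function pointwise by $C\varepsilon r^{-2}$.

The field $X$ points outward on $\partial\Omega_t$. We may therefore apply (2) to $h_r$ on $\Omega_t$, whose volume is at most $Cr^T$. This gives
$$\|h\|_{L^2(\Omega_t)}\le C\big(r^s+\varepsilon r^{T/2-2}\big)\le Cr^s.$$
Since $\lambda_d\le1/T$, Lemma 4(a) allows $\lambda=1/T$ in (13). Identity (12) now yields
$$\omega_f(\varepsilon)\le Cr^{s+T/2}+C\varepsilon\int_0^te^{(2/T-1)t'}\,dt'.$$
For $T<2$ both terms are of order $\varepsilon^{(2s+T)/(2s+4-T)}$. For $T=2$ their sum is of order $\varepsilon\log(1/\varepsilon)$. Theorem 1(a) converts these bounds into the stated rates.

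## 5 Lower bounds from level sets and translations

We keep the setting of Lemma 4 and assume that $\psi(x_*)\ne0$. In the next lemma $T=T(f)$ and $r=e^{-t/T}$. Put $W=-w/\beta(x_*)$. Our test potentials are functions of $W$, so their pairing with $W$ has a sign.

**Lemma 6.** *Let $j_0\ge2$, and suppose that $X$ and $\beta$ are bounded in $C^{j_0}$. Let $\kappa$ be any function lying between two fixed positive constants.*

*(a) For large $t$ there is $V_t\in C_c^{j_0}(\Omega_{t-C})$, independent of $\kappa$ and constant near $x_*$, with*
$$0\le V_t\le1,\qquad\|V_t\|_{H^{j_0}}\le Cr^{T/2-j_0},\qquad\int\kappa\,\nabla V_t\cdot\nabla W\ge c\,r^{T-2}.$$

*(b) If $T=2<d$, then for every integer $J\ge1$ there is $U_J\in C_c^{j_0}(\Omega)$, independent of $\kappa$ and zero near $x_*$, with*
$$0\le U_J\le1,\qquad\|U_J\|_{H^{j_0}}\le e^{CJ},\qquad\int\kappa\,\nabla U_J\cdot\nabla W\ge cJ.$$

*Proof.* For $0\le t'\le\tau(x)$ we have $|\beta(\varphi_{t'}x)-\beta(x_*)|\le Ce^{-c(\tau(x)-t')}$. Together with Lemmas 2 and 4, this gives, away from $x_*$,
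$$|W-\tau|\le C,\qquad|D^jW|\le Ce^{j\tau/T}\quad(1\le j\le j_0).$$

Let $\zeta$ be smooth and nondecreasing, zero on $(-\infty,0]$ and one on $[1,\infty)$. Put $V_t=\zeta(W-t)$, with value one at $x_*$. This function is supported in $\Omega_{t-C}$, equals one on $\Omega_{t+C}$, and satisfies $|D^jV_t|\le Cr^{-j}$. Its Sobolev bound follows from (11). Also
$$\nabla V_t\cdot\nabla W=\zeta'(W-t)|\nabla W|^2\ge c|\nabla V_t|^2.$$
Lemma 4(b) and the one-dimensional Poincaré inequality give
$$\int|\nabla V|^2\ge c\,r^{-2}\int V^2\qquad(V\in C_c^1(\Omega_{t-C})).\tag{17}$$
Since $\int V_t^2\ge cr^T$, part (a) follows.

For (b), choose $G\subset\Omega_C$ as in Lemma 4(c). Let $0\le\chi\le1$ be smooth, zero near the origin and one outside $B_{c_G/2}$. Put $\chi_t(x)=\chi(e^{\lambda_1t}(x-x_*))$. Then $\chi_tV_t=1$ on $\varphi_{-t}(G)$, a set of volume at least $ce^{-t}=cr^2$. Applying (17) to $\chi_tV_t$ gives
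$$\int\chi_t^2|\nabla V_t|^2\ge c-\int V_t^2|\nabla\chi_t|^2\ge c-Ce^{(2\lambda_1-1)t}.$$
By (11) we also have
$$\int V_t\,|\nabla\chi_t^2|\,|\nabla W|\le Ce^{\lambda_1t}\int_{\Omega_{t-C}}e^{\tau/2}\le Ce^{(\lambda_1-1/2)t}.$$
Here $\lambda_1\le1/d<1/2$. Thus $\int\kappa\,\nabla(\chi_t^2V_t)\cdot\nabla W\ge c$ for large $t$.

Lemma 4(a) shows that $\chi_t^2V_t$ is supported in a shell $|\tau-t|\le C'$. Its derivatives of order $j$ are still $O(r^{-j})$. Let $U_J$ be the sum of these functions over $t=M,2M,\dots,JM$, for a fixed $M$ large enough that the preceding bounds hold and the shells are disjoint. □

We turn these functions into exact changes of the potential.

**Lemma 7.** *Let $f_0$ be as in Theorem 3 and let $k\ge s$ be an integer. Suppose that $\widetilde u\in C^\infty(\overline\Omega)$ is sufficiently close to $u_{f_0}$ in $H^{k+2}$. For every smooth $F$, the equation $\operatorname{div}(h\nabla\widetilde u)=F$ has a unique smooth solution, and $\|h\|_{H^k}\le C\|F\|_{H^k}$ uniformly in $\widetilde u$.*

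*Proof.* The field $b=\nabla\widetilde u$ points outward on $\partial\Omega$ and has one zero. On a fixed ball containing that zero we have $Db\ge cI$, and outside it $|b|\ge c$. Let $\phi_t$ be its flow. The backward flow converges exponentially to the zero, and its derivatives of each order are bounded, by the induction in Lemma 2 with a decaying propagator. Hence
$$h(x)=\int_0^\infty F(\phi_{-t}x)\exp\Big(-\int_0^t\operatorname{div}b(\phi_{-t'}x)\,dt'\Big)\,dt$$
converges with all derivatives and solves the equation.

For $j=0$ and $j=k$, any smooth solution satisfies
$$b\cdot\nabla D^jh+(\operatorname{div}b)D^jh+\mathcal B_jD^jh=D^jF+E_j.$$
Here $\mathcal B_j$ is the sum of the actions of $Db$ on the $j$ tensor indices, and $E_0=0$. The term $E_k$ consists of products of derivatives of $D^2b$ and $h$ of total order $k-1$. Thus $\|E_k\|_2\le C\|h\|_{H^{k-1}}$.

Multiply by $e^{-\Gamma\widetilde u}D^jh$ and integrate. The boundary term is nonnegative. The interior quadratic form is
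$$e^{-\Gamma\widetilde u}\Big(\tfrac12\Gamma|b|^2+\tfrac12\operatorname{div}b+\mathcal B_j\Big),$$
which is uniformly positive for a large fixed $\Gamma$. We obtain $\|h\|_2\le C\|F\|_2$, and hence uniqueness. We also obtain $\|D^kh\|_2\le C(\|F\|_{H^k}+\|h\|_{H^{k-1}})$. Interpolation absorbs the last term. □

Let $f$ be smooth and close to $f_0$ in $H^{k+1}$, and let $V\in C_c^\infty(\Omega)$ be small in $H^{k+2}$. Solve
$$\operatorname{div}(h\nabla(u_f+V))=-L_fV$$
and write $f[V]=f+h$. Then
$$u_{f[V]}=u_f+V,\qquad\|f[V]-f\|_{H^k}\le C\|V\|_{H^{k+2}}.\tag{18}$$
If $V$ is constant near $x_*$, the critical point and its Hessian are unchanged, and so is $T$. In that case we use $\operatorname{div}(h\nabla u_f)=-L_{f[V]}V$ in the first equality of (12) and let $t\to\infty$. The result is the exact identity
$$\Phi(f[V])-\Phi(f)=\beta(x_*)\int f[V]\,\nabla V\cdot\nabla W.\tag{19}$$

**Sequential designs.** Use Lemma 6 at $f_0$ with $j_0=s+2$, and compare $f_0$ with $f_0[V]$. For a small fixed $\gamma>0$, choose $V$ as follows.

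- If $T<2$, take $V=\gamma\varepsilon V_t$ with $r^{s+2-T/2}=\varepsilon$.
- If $T=2<d$, take $V=\gamma\varepsilon U_J$ with $J=\lfloor c\log N\rfloor$ and $c$ small.
- If $T>2$, take $V=\gamma\varepsilon V_t$ with a fixed large $t$.

In each case $\|V\|_{H^{s+2}}\le C\gamma$, so $f_0[V]\in\mathcal G$. The divergence (10) is at most $\gamma^2/2$. By (19), the functional gaps are at least constant multiples of $\varepsilon r^{T-2}$, $\varepsilon\log N$ and $\varepsilon$, respectively. These are the three rates of Theorem 3.

**Nonadaptive designs.** We move the minimum to a place that the design samples poorly. In this paragraph $x_*$, $X$, $\tau$ and $\Omega_t$ refer to $f_0$. Fix $\chi\in C_c^\infty(\Omega)$ equal to one near $x_*$. For small $a\in\mathbb R^d$ put
$$f_a=f_0\big[\chi\,(u_{f_0}(\cdot-a)-u_{f_0})\big].$$
By (18), $f_a\to f_0$ in every Sobolev space as $a\to0$. Near $x_*$ its potential is a translate of $u_{f_0}$. Its minimum is therefore $x_*+a$, with the same Hessian. For $|a|<a_0$ with $a_0$ small, $f_a$ lies within $\eta/2$ of $f_0$, and Lemma 6(a) gives functions $V_t^a$ with uniform constants.

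On a fixed small ball about $x_*$, the vector field of $f_a$ satisfies $X_a(x+a)=\rho_a(x)X(x)$. The factor $\rho_a$ is uniformly positive and Lipschitz. Also $\rho_a(x_*)=1$, since the two linearizations agree.

The orbits in this ball thus coincide after translation. Their travel times differ by a bounded amount, because $|\rho_a-1|$ decays exponentially along backward orbits. The remaining times to $\partial\Omega$ are bounded. Hence the exit times satisfy $|\tau_a(x+a)-\tau(x)|\le C$ on the punctured ball, and for large $t$,
$$\operatorname{supp}V_t^a\subset a+\Omega_{t-C}.$$

For a nonadaptive design the law of the points does not depend on the conductivity. By Fubini's theorem,
$$\int_{|a|<a_0}\sum_{i=1}^N\mathbb P(x_i\in a+\Omega_{t-C})\,da\le N|\Omega_{t-C}|\le CNr^T.$$
Choose $a$ for which the sum is at most $CNr^T$.

Set $r=N^{-1/(2s+4)}$ and $V=\gamma r^{s+2-T/2}V_t^a$. Both $f_a$ and $f_a[V]$ lie in $\mathcal G$ for small $\gamma$. The equality in (10) bounds their divergence by $C\gamma^2Nr^{2s+4}=C\gamma^2$. By (19), their functional gap is at least
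$$c\gamma r^{s+T/2}=c\gamma N^{-(2s+T)/(4s+8)}.$$
The constants do not depend on the design. This completes the proof of Theorem 3.

## 6 Necessity in dimensions two and three

At every critical point $\Delta u=g/f>0$, so the Hessian has a positive eigenvalue. The next lemma treats all critical points in dimension two, and all except nondegenerate minima in dimension three.

**Lemma 8.** *Let $d\le3$. Suppose that at some critical point $x_0$ the Hessian has exactly $k$ positive eigenvalues, where $k\in\{1,2\}$. Then there is $\psi\in C_c^\infty(\Omega)$ for which $w$ is bounded but does not belong to $H^1$.*

*Proof.* We first follow orbits out of a neighborhood of $x_0$. Our assumption on $s$ makes $X$ at least $C^5$. The center-stable manifold theorem [9] gives a locally invariant $C^3$ graph tangent to the nonpositive eigenspace of $DX(x_0)$. Straighten this graph. In the resulting coordinates $(y,z)\in\mathbb R^k\times\mathbb R^{d-k}$,
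$$\dot y=M_+y+O\big(|y|(|y|+|z|)\big),\qquad\dot z=M_-z+O(|y|^2+|z|^2),$$
with symmetric matrices $M_+>0\ge M_-$. The quadratic part of $u$ is a positive multiple of $y\cdot M_+y+z\cdot M_-z$. If $k=d$, the variable $z$ is absent.

In a small neighborhood, along orbits and for almost every time,
$$\frac{d}{dt}|y|\ge c|y|,\qquad|\dot y|\le C|y|,\qquad\frac d{dt}|z|\le C(|y|^2+|z|^2).$$
Fix a large $C_1$ and shrink the neighborhood. The quantity $\ell=|z|-C_1|y|^2$ then satisfies $\dot\ell\le2C\ell^2$. By comparison, an orbit starting at $(y_0,z_0)$ obeys
$$|z|\le2|z_0|+C_1|y|^2\qquad\text{for }0\le t\le c_1/|z_0|,\tag{20}$$
as long as it stays in the neighborhood.

Put $S=\{\delta/2\le|y|\le2\delta,\ |z|\le2\delta\}$. Choose $\Gamma$ large and then $\delta$ small, so that $(2+C_1\Gamma^2)\delta^2\le\delta$ and
$$u>\max_Su\qquad\text{on }\{|y|=\Gamma\delta,\ |z|\le\delta\}.$$
With $c_2=cc_1$, consider the initial points
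$$D=\big\{0<|z_0|<\delta^2,\quad e^{-c_2/|z_0|}\le|y_0|\le\delta/2\big\}.$$
When $k=d$, let $D=\{0<|y_0|\le\delta/2\}$.

By (20) and the exponential growth of $|y|$, every orbit from $D$ reaches $|y|=\Gamma\delta$ while keeping $|z|\le\delta$. It never returns to $S$ afterwards, because $u$ is nondecreasing. Let $\Theta(y_0,z_0)$ be the value of $y/|y|$ when the orbit first reaches $|y|=\delta$.

We next choose weights whose characteristic solutions reproduce $\Theta$. Let $\chi(z)$ be a cutoff equal to one for $|z|\le\delta$ and supported in $|z|<2\delta$. Let $\zeta$ increase smoothly from zero to one on $[\delta,(1+\kappa)\delta]$. Define the continuous $\mathbb R^k$-valued function
$$\beta^\circ=-\chi(z)\,\big(X\cdot\nabla[\zeta(|y|)]\big)\,\frac y{|y|}.$$
For an orbit from $D$, the integral of $-\beta^\circ$ is an average of $y/|y|$ over its crossing of the thin shell. The direction changes by at most $C\kappa$ during that crossing. For small $\kappa$ the integral is therefore within $1/4$ of $\Theta$.

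The compact set $S$ contains no critical point, so all orbits spend a uniformly bounded total time in it. Approximate $g\beta^\circ/f$ uniformly by a smooth vector $(\psi^1,\dots,\psi^k)$ supported in $S$. The corresponding vector $\mathbf w$ of characteristic solutions is bounded on $\Omega$. Near each point of $D$ it is given by an integral over a bounded time interval, so it is $C^1$ there. For a sufficiently close approximation,
$$|\mathbf w-\Theta|\le1/2\quad\text{on }D.$$

Suppose that $\mathbf w\in H^1$. If $k=1$, then $\Theta=\operatorname{sign}y_0$. Thus $\mathbf w$ changes by at least one between $y_0=\pm e^{-c_2/|z_0|}$. For almost every small $z_0$, its Dirichlet energy on that segment is at least $\frac12e^{c_2/|z_0|}$. This is not integrable in $z_0$.

If $k=2$, then $\Theta$ has degree one on each circle $|y_0|=\rho$ in $D$ with $z_0$ fixed. Indeed, the flow gives a homotopy to $y_0/|y_0|$. So $\mathbf w$ winds once around the origin on that circle and has modulus at least $1/2$. By the Cauchy–Schwarz inequality its energy on the circle is at least $c/\rho$. For $d=2$ the integral in $\rho$ diverges. For $d=3$ it is at least $c/|z_0|$ for small $z_0$, and the integral over the one-dimensional variable $z_0$ diverges.

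In every case some component of $\mathbf w$ is not in $H^1$. □

We finish the proof of Theorem 2(b). If Lemma 8 applies, then Lemma 3 and (14) give $\sigma_f=\infty$ for some $\psi$.

Otherwise $d=3$ and all critical points are nondegenerate minima. Their backward basins are disjoint open sets covering the connected domain, so there is only one. Failure of (1) then means that $T(f)\le2$. Choose any $\psi$ with $\psi(x_*)\ne0$. Lemma 6 with $j_0=2$ gives functions $V\in C_c^2(\Omega)$ with $\|V\|_\infty\le1$ for which $|\int f\nabla V\cdot\nabla w|$ is arbitrarily large. No finite measure can satisfy (15), and again $\sigma_f=\infty$.

The same basin argument justifies the triangle formulation of (1). In dimension three, if the two smaller Hessian eigenvalues have sum greater than the largest, then all three are positive.

## 7 The power-law minimum

Assume (D), and put $b=|x|^{p-2}x$. For radial $f\in\mathcal F$, integration of the radial equation gives $\nabla u_f=b/f$, as in [13, §4]. In this section set $\beta=f\psi$ and
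$$w(r\vartheta)=-\int_r^1t^{1-p}\beta(t\vartheta)\,dt.$$
Then $b\cdot\nabla w=\beta$ away from zero, and $w$ vanishes near $\partial\Omega$. Uniformly in $f$ we have $|D^jw|\le C|x|^{2-p-j}$ for $j\le2$.

If $d>p$, then $w\in W^{2,1}$ and $L_fw$ has uniformly bounded mass.

If $d=p$, write $\beta=\beta(0)\chi+\beta_1$, where $\chi$ is a radial cutoff equal to one near zero. Near the origin, the part of $w$ coming from the first term is $-\beta(0)|x|^{2-d}/(d-2)$ plus a constant. Its Laplacian is an atom at zero plus a smooth function. The function $\beta_1$ and its derivatives under $r\partial_r$ and rotations, through order two, are $O(r)$. The corresponding part of $w$ therefore has derivatives of order $j\le2$ bounded by $C|x|^{3-p-j}$, and it belongs to $W^{2,1}$. Thus $L_fw=f\Delta w+\nabla f\cdot\nabla w$ again has uniformly bounded mass. The leading singularity contributes an atom, which explains the absence of a logarithm.

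In both cases integration by parts shows that $L_fw$ is admissible in (14), a formula that does not use (P). Hence $\sigma_f\le C$, and Theorem 1(a) gives the rate $N^{-1/2}$.

For $d<p$ we use the moment correction of Schubr [13, Lemma 1] and measure its cost in $L^1$. Multiply $w$ by a cutoff that vanishes on $B_a$ and equals one outside $B_{2a}$, and call the result $\widetilde w_a$. The defect $\beta-b\cdot\nabla\widetilde w_a$ is bounded and supported in $\overline{B}_{2a}$. For $Z\in C_c^\infty(B_1)$,
$$\int y^\alpha\,b\cdot\nabla Z=-(d+p-2+|\alpha|)\int|y|^{p-2}y^\alpha Z.$$
The functions $|y|^{p-2}y^\alpha$ are linearly independent. We can therefore choose $Z$ in a bounded subset of a fixed finite-dimensional space so that
$$w_a=\widetilde w_a+a^{2-p}Z(\cdot/a)$$
has a bounded defect orthogonal to all polynomials of degree less than $s$.

Polynomial approximation of $h/f$ on $B_{2a}$ then gives
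$$\Big|\int h\psi-\int(A_fh)L_fw_a\Big|=\Big|\int\frac hf\,(\beta-b\cdot\nabla w_a)\Big|\le Ca^{s+d/2}\|h\|_{H^s}.$$
Moreover $|L_fw_a|\le C\max(|x|,a)^{-p}$, so $\|L_fw_a\|_1\le Ca^{d-p}$. Choosing $a^{s+p-d/2}=\varepsilon$ yields
$$\omega_f(\varepsilon)\le C\big(a^{s+d/2}+\varepsilon a^{d-p}\big)\le C\varepsilon^{(2s+d)/(2s+2p-d)}.$$
Theorem 1(a) gives the remaining upper bound of Theorem 4.

For the lower bounds, fix a nonzero smooth radial bump $\zeta\ge0$ supported in $B_1$. Compare $1$ with $f=1/(1+h)$, where $h=\gamma\varepsilon a^{-p}\zeta(\cdot/a)$. Use the preceding value of $a$ if $d<p$, and a small fixed $a$ if $d\ge p$. In either case $\|h\|_{H^s}\le C\gamma$, so $f\in\mathcal F$ for small $\gamma$.

The radial derivative of $u_f-u_1$ is $r^{p-1}h$. Hence $\|u_f-u_1\|_\infty\le C\gamma\varepsilon$, and the divergence (10) is bounded. Since $\psi(0)\ne0$,
$$|\Phi(f)-\Phi(1)|=\Big|\int\frac{h\psi}{1+h}\Big|\ge c\gamma\,\varepsilon a^{d-p}.$$
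This matches the upper bound in both regimes and proves Theorem 4.
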